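# Sharp dependence on the dimension for some simple adaptive ES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive $(1,\lambda)$-ES with one Gaussian step-size per coordinate is analyzed in dimension $d$. When the step-sizes are proportional to the coordinate-wise distances to the minimizer, a geometric rate independent of $d$ is proven, almost surely and in $L^2$, without convexity or separability. When they are proportional to the partial derivatives, the dimension-independent result stated by Auger, Le Bris and Schoenauer is shown to be false for their class of functions, and is replaced by a sharp one. For $\ln\lambda$ at most a small multiple of $d$, the critical normalized step-size has order $\sqrt{\ln\lambda/d}$ and the best speed has order $\ln\lambda/(\kappa d)$, where $\kappa$ is the condition number. Independence of the dimension is then recovered for weakly coupled variables. For a coupling of strength $d^{-\beta}$, the limit of the worst-case rate is computed exactly, and a transition occurs at $\beta=1/2$.

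**Key-words:** evolution strategies, non-isotropic mutations, supermartingales, rate of convergence, stabilization by noise

## 1 Introduction

Much of the theory of Evolution Strategies (ES) deals with the speed that is lost when the dimension $d$ grows. Progress rate computations on the sphere [4] give, for a fixed number $\lambda$ of offspring, a gain of order $1/d$ per generation. This order cannot be improved by isotropic mutations [10], nor by algorithms that only use comparisons [15].

Global geometric convergence was obtained early for *adaptive* ES, whose step-size is a given function of the parent: see Rudolph [13] for convex functions, and Bienvenüe and François [5] for the sphere. Algorithms that learn their step-size were treated later, by Markov chain methods [1, 16, 8] and by drift analysis. For the $(1+1)$-ES, a speed of order $1/(\kappa d)$ is now known on smooth strongly convex functions with condition number $\kappa$ [12], and under the Polyak–Łojasiewicz inequality [9].

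The work of Auger, Le Bris and Schoenauer [2] stands apart. They prove geometric convergence of the $(1,\lambda)$-ES in dimension one, for the step-sizes $\sigma|x|$ and $\sigma|f'(x)|$. They then state, with a sketch of proof, that the step-sizes $\sigma|\partial_kf(x)|$ give the same critical value of $\sigma$ and the same rate in every dimension. The lower bounds above do not apply, since this algorithm is non-isotropic and uses derivatives. We know of no later proof or refutation of the statement.

The present article settles this question, and proves three things.

* With the step-sizes $\sigma|x_k|$, the rate is independent of $d$ for every function satisfying an angle condition (Theorem 2).
* With the step-sizes $\sigma|\partial_kf|$, the one-dimensional theorem of [2] extends to all $d$, with fewer assumptions and a wider range of almost sure convergence, but with constants that depend on $d$ (Theorem 3). The dependence on $d$, $\lambda$ and $\kappa$ is optimal (Theorem 4). The $d$-dimensional statement of [2] is therefore false.
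* With these same step-sizes, a dimension-independent rate does hold when the variables are weakly coupled (Theorem 5). The admissible strength of the coupling and the limiting rate are identified (Theorem 6).

Section 2 defines the algorithm. Section 3 contains the results and their proofs, beginning with the sphere. Section 4 compares them with earlier work, and Section 5 lists what remains open.

## 2 Notations and algorithm

Let $f:\mathbb R^d\to\mathbb R$, $\lambda\ge2$ and $\sigma>0$, and let $\odot$ be the coordinate-wise product. From a deterministic $X^0$, the algorithm sets

$$X^{n+1}=\text{the point minimizing } f \text{ among } X^n+\sigma H(X^n)\odot N^{n,i},\quad 1\le i\le\lambda. \tag{1}$$

The $N^{n,i}$ are independent standard Gaussian vectors, and ties go to the smallest index. We consider $H_k(x)=|x_k|$, the minimizer being at the origin, and $H_k(x)=|\partial_kf(x)|$. By symmetry, dropping the absolute values does not change the law of the process, and we do so in the proofs.

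When a single generation is considered, $x$ is the parent, $X'$ is the next parent, and $N^*$ is the selected vector among $N^1,\dots,N^\lambda$. The letters $N$ and $\xi$ denote a standard Gaussian vector and scalar. We write $\|x\|_q=(\sum_k|x_k|^q)^{1/q}$, also for $0<q<1$, and $\|x\|=\|x\|_2$. Recall that

$$\|x\|\le\|x\|_q\le d^{1/q-1/2}\|x\|\qquad(0<q\le2). \tag{2}$$

The expected maximum of $\lambda$ independent copies of $\xi$ is denoted by $c_\lambda$. It is of order $\sqrt{\ln\lambda}$. Constants $C$ may change from line to line and never depend on $d$.

**Lemma 1.** *(i) For measurable $G$ and $r\ge1$, $\ \mathbb E|G(N^*)|\le\lambda^{1/r}\|G(N)\|_{L^r}$.*

*(ii) If $V_n\ge0$ and $\mathbb EV_n=O(\rho^n)$, then $\limsup\frac1n\ln V_n\le\ln\rho$ almost surely.*

*Proof.* For (i), use $|G(N^*)|^r\le\sum_i|G(N^i)|^r$. For (ii), use Markov's inequality and the Borel–Cantelli lemma. □

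## 3 Convergence results for the $(1,\lambda)$-ES

### 3.1 The sphere function

For $f(x)=\frac12\|x\|^2$ the two choices of $H$ coincide. For $a>0$ and $q>-1$, define

$$m_q(a)=\mathbb E|1+a\xi|^q,\qquad \Lambda_q(a)=\tfrac1q\ln m_q(a)\ \ (q\neq0),\qquad\Lambda_0(a)=\mathbb E\ln|1+a\xi|.$$

The function $\Lambda_q(a)$ is continuous in $(q,a)$. For $q>0$, set also $\bar m_q(a)=\mathbb E[(1+a\xi)^q\mid1+a\xi>0]$. A Taylor expansion on $\{|a\xi|\le1/2\}$, whose complement has exponentially small probability, shows that as $a\to0$

$$m_q(a),\ \bar m_q(a)=1-\tfrac12q(1-q)a^2+O(a^3),\qquad\Lambda_0(a)=-\tfrac12a^2+O(a^3). \tag{3}$$

**Theorem 1.** *On the sphere, if no coordinate of $X^0$ vanishes, then for every $t\in(0,1)$, almost surely,*

$$\Lambda_{-t}(\sigma)-\frac{\ln\lambda}{td}\le\liminf\frac1n\ln\|X^n\|\le\limsup\frac1n\ln\|X^n\|\le\Lambda_0(\sigma).$$

*With $H_k(x)=|x_k|$, the first inequality holds for any $f$.*

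Thus the rate tends to $\Lambda_0(\sigma)$ as $d\to\infty$, and this number is negative for small $\sigma$. Two lemmas come first. One controls the effect of selection, and the other gives the sign of $\Lambda_q$.

**Lemma 2.** *Let $f(y)=\sum_kf_k(y_k)$, each $f_k$ being continuous, strictly decreasing on $\mathbb R_-$ and strictly increasing on $\mathbb R_+$. Let the offspring be $Y^i_k=x_k(1+a_kN^i_k)$ with $a_k>0$. Then $\mathbb E|X'_k|^q\le\bar m_q(a_k)|x_k|^q$ for $q>0$. If $f_k$ is even, $\bar m_q$ can be replaced by $m_q$.*

*Proof.* Suppose $x_k\ne0$, so that ties have probability zero. The law of $X'_k$ has density $\chi\circ f_k$ with respect to the law of $Y^1_k$, where

$$\chi(t)=\lambda\,\mathbb P\Big(t+\sum_{j\ne k}f_j(Y^1_j)<\min_{i\ge2}f(Y^i)\Big)$$

is non-increasing. The non-empty superlevel sets of $\chi\circ f_k$ are intervals containing $0$. Hence the law of $X'_k/x_k$ is a mixture of laws of $Z=1+a_k\xi$ conditioned on such intervals.

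If $f_k$ is even, the intervals are symmetric, and the conditioning can only lower $\mathbb E|Z|^q$. In general, cutting the interval at $0$ bounds the conditional moment by the larger of $\mathbb E[|Z|^q\mid Z>0]$ and $\mathbb E[|Z|^q\mid Z<0]$. The first is the larger, because the ratio $e^{-2t/a_k^2}$ of the densities of $Z$ at $-t$ and $t$ decreases in $t$. □

**Lemma 3.** *For $0\le q<1$ there is $s_q\in(0,\infty)$ such that $\Lambda_q<0$ on $(0,s_q)$ and $\Lambda_q>0$ on $(s_q,\infty)$. For $q\ge1$, $\Lambda_q>0$.*

*Proof.* The last claim follows from $\mathbb E|1+a\xi|>1$. For $q<1$, let $\phi=(m_q-1)/q$, or $\phi=\Lambda_0$ if $q=0$. This function has the sign of $\Lambda_q$. It starts from $0$, is negative for small $a$ by (3), and tends to $+\infty$. The heat equation for $\mathbb E|x+\sqrt t\,\xi|^q=x^qm_q(\sqrt t/x)$, or for $\mathbb E\ln|x+\sqrt t\,\xi|$, gives

$$a^2\phi''+\big(2(1-q)a-1/a\big)\phi'=(1-q)m_q>0.$$

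Every critical point of $\phi$ is thus a strict local minimum, so there is only one. □

*Proof of Theorem 1.* Lemma 2 gives $\mathbb E\|X^n\|_q^q\le m_q(\sigma)^n\|X^0\|_q^q$. Apply Lemma 1(ii) and let $q\downarrow0$ to get the upper bound. For any $f$, Lemma 1(i) with $r=1$ gives

$$\mathbb E\prod_k|X^n_k|^{-t}\le\big(\lambda\,m_{-t}(\sigma)^d\big)^n\prod_k|X_k^0|^{-t}.$$

Since $\|x\|\ge\prod_k|x_k|^{1/d}$, Lemma 1(ii) yields the lower bound. □

### 3.2 Convergence of the $(1,\lambda)$-ES with $H_k(x)=|x_k|$

On a non-separable function, selection may push some coordinates away from $0$, and Lemma 2 is lost. The following assumption is nevertheless sufficient.

**Assumption (H1).** *The function $f$ is $C^1$, and for some $\alpha\in(0,1]$ and all $x\neq0$,*

$$\langle\nabla f(x),x\rangle\ge\alpha\|\nabla f(x)\|\,\|x\|>0.$$

**Remark 1.** In dimension one, (H1) only says that $xf'(x)>0$ for $x\ne0$. The bounds on $f''$ and $f'(x)/x$ assumed in [2] are not needed. In any dimension, a $\mu$-strongly convex function with $M$-Lipschitz gradient and minimizer $0$ satisfies (H1) with $\alpha=\sqrt{\mu/M}$. Indeed, $\langle\nabla f(x),x\rangle$ is at least $\mu\|x\|^2$ and at least $\|\nabla f(x)\|^2/M$.

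**Theorem 2.** *There are universal constants $c_0,K_0>0$ with the following property. Assume (H1) and*

$$0<\sigma\le\frac{c_0\,\alpha}{\ln\lambda+\sqrt{\ln(1/\alpha)}}.$$

*Set $q=\min\big(\sigma,\ \alpha/(8+4\ln d)\big)$ and $\rho=1-\sigma^2+K_0\sigma^3\ln\lambda/\alpha$. Then $\rho\le1-\sigma^2/2$, and $\rho^{-n}\|X^n\|_q^2$ is a supermartingale. Consequently, in every dimension:*

*(i) **(Convergence in $L^2$)** $\ \mathbb E\|X^n\|^2\le d^{2/q}\rho^n\|X^0\|^2$.*

*(ii) **(Convergence a.s.)** $\ \limsup\frac1n\ln\|X^n\|\le\frac12\ln\rho$.*

**Remark 2.** Neither $\rho$ nor the range of $\sigma$ involves $d$. For fixed $\alpha$ and $\sigma$, the prefactor in (i) costs only $O(\ln^2d)$ generations. By Theorem 1 and (3), the leading term $-\sigma^2/2$ in (ii) is exact in large dimension, for every function satisfying (H1).

The proof uses the Gaussian isoperimetric inequality [6]: the $t$-neighborhood of a Borel set of Gaussian measure $\Phi(b)$ has measure at least $\Phi(b+t)$, where $\Phi$ is the distribution function of $\xi$.

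**Lemma 4.** *Let $F\in C^1(\mathbb R^d)$ be such that $F(N)$ has no atom, and let $N^*$ minimize $F$ among $N^1,\dots,N^\lambda$. Let $\mathbf e$ be a unit vector and $\theta\in(0,1]$. If $\langle\mathbf e,\nabla F\rangle\ge\theta\|\nabla F\|$ on an open convex set $\Omega$, then*

$$\mathbb E\langle\mathbf e,N^*\rangle\le-\theta/3+2\lambda\,\mathbb P(N\notin\Omega)^{1/2}.$$

*Proof.* With respect to the law of $N$, the vector $N^*$ has the continuous density $\omega(z)=\lambda\,\mathbb P(F(N)>F(z))^{\lambda-1}$. Moreover $\omega(N)=\lambda U^{\lambda-1}$, with $U$ uniform on $[0,1]$. Consider the convex cone $\mathcal C=\{t\mathbf e+w:\ t\ge0,\ \|w\|\le\theta t\}$ and, for $0\le r\le\lambda$, the open set

$$A_r=\{z-w:\ z\in\Omega,\ \omega(z)>r,\ w\in\mathcal C\}.$$

In the convex set $\Omega$, $F$ is non-decreasing along the directions of $\mathcal C$. Hence $A_r$ and $\{\omega>r\}$ coincide inside $\Omega$.

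The translate $A_r+t\mathbf e$ contains the $\theta t$-neighborhood of $A_r$. Apply the isoperimetric inequality and differentiate at $t=0^+$. With $P=\mathbb P(N\in A_r)$, this gives

$$-\mathbb E[\langle\mathbf e,N\rangle\mathbf 1_{N\in A_r}]\ge\theta\,\Phi'(\Phi^{-1}(P))\ge\theta\sqrt{2/\pi}\,\min(P,1-P),$$

the last step by concavity of $\Phi'\circ\Phi^{-1}$. Put $\varepsilon=\mathbb P(N\notin\Omega)$ and $P_r=\mathbb P(\omega(N)>r)$. Then $|P-P_r|\le\varepsilon$, and by the Cauchy–Schwarz inequality

$$\mathbb E[\langle\mathbf e,N\rangle\mathbf 1_{\omega(N)>r}]\le-\theta\sqrt{2/\pi}\,\min(P_r,1-P_r)+\varepsilon+\sqrt\varepsilon .$$

Integrate over $r\in[0,\lambda]$. The left side becomes $\mathbb E\langle\mathbf e,N^*\rangle$. The integral of $\min(P_r,1-P_r)$ is the mean distance of $\omega(N)$ to its median, namely $\mathbb E[\lambda U^{\lambda-1}\operatorname{sgn}(U-\frac12)]=1-2^{1-\lambda}\ge\frac12$. Finally $1/\sqrt{2\pi}>1/3$. □

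*Proof of Theorem 2.* By (2) and Lemma 1(ii), it suffices to show $\mathbb E\|X'\|_q^2\le\rho\|x\|_q^2$. Zero coordinates remain zero, and (H1) is inherited by restrictions to subspaces and by dilations. So we may assume that all $x_k\ne0$ and that $\|x\|_\infty=1$. Set

$$u_k=|x_k|^q/\|x\|_q^q,\qquad v=\max_ku_k,\qquad\ell=2+\ln\lambda\le4\ln\lambda.$$

Then $\sum u_k=1$, $\|u\|^2\le v$ and $u_k=v|x_k|^q$. All constants $C$ in this proof are universal.

*Step 1: the first-order effect of selection.* Let $\tilde x_k=|x_k|^qx_k$, so that $|x_k-\tilde x_k|\le q|x_k|\ln(1/|x_k|)$. Separate the coordinates above and below $1/(e\sqrt d)$, and use that $t\ln(1/t)$ increases on $(0,1/e)$. This gives

$$\|x-\tilde x\|\le q\ln(e\sqrt d)\,(\|x\|+1/e)\le q(2+\ln d)\|x\|\le\tfrac\alpha4\|x\|.$$

Let $F(z)=f(y)$ with $y=x+\sigma x\odot z$, and let $\Omega=\{z:\sigma\|x\odot z\|<\frac\alpha8\|x\|\}$. As $\nabla f$ vanishes only at $0$, $F(N)$ has no atom. On $\Omega$ we have $\|y\|\ge\frac78\|x\|$ and $\|y-\tilde x\|\le\frac38\alpha\|x\|$, whence

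$$\langle u,\nabla F(z)\rangle=\sigma v\langle\tilde x,\nabla f(y)\rangle\ge\sigma v\,(\alpha\|y\|-\|y-\tilde x\|)\,\|\nabla f(y)\|\ge\tfrac{\alpha v}2\|\nabla F(z)\|.$$

Here we used $\|x\|\ge1$ and $\|\nabla F(z)\|\le\sigma\|\nabla f(y)\|$.

Jensen's inequality gives $\mathbb E\exp(\|x\odot N\|^2/(4\|x\|^2))\le\sqrt2$. Hence $\mathbb P(N\notin\Omega)\le\sqrt2\,e^{-t^2/256}$ with $t=\alpha/\sigma$. For $c_0$ small, $t^2/512\ge\ln\lambda+\ln t+\ln(1/\alpha)$, that is, $\lambda e^{-t^2/512}\le\sigma$. Lemma 4 with $\mathbf e=u/\|u\|$ and $\theta=\alpha v/(2\|u\|)$ now yields

$$\mathbb E\langle u,N^*\rangle\le-\alpha v/6+3\sigma\sqrt v. \tag{4}$$

*Step 2: expansion of the norm.* Let $\psi(z)=-\frac{1-q}2z^2+\frac13|z|^3$ for $|z|\le\frac12$, and $\psi(z)=2|z|$ otherwise. By Taylor's formula in the first range and concavity of $t^q$ in the second, $(|1+z|^q-1)/q\le z+\psi(z)$. Also

$$|\psi(z)|\le\min(4z^2,2|z|),\qquad\psi(z)\le-\tfrac{1-q}2z^2+9|z|^3.$$

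Put $\Psi(N)=\sum_ku_k\psi(\sigma N_k)$ and $Z(N)=\sigma\langle u,N\rangle+\Psi(N)$. Then

$$\frac{\|x+\sigma x\odot N\|_q^2}{\|x\|_q^2}=\Big(\sum_ku_k|1+\sigma N_k|^q\Big)^{2/q}\le e^{2Z}\le1+2Z+2Z^2e^{2|Z|}. \tag{5}$$

Since $q\le\sigma$, we have $\mathbb E\Psi(N)\le-\sigma^2/2+C\sigma^3$. Bernstein's inequality [17, Theorem 2.8.2], in moment form, states that

$$\Big\|\sum_k u_k\zeta_k\Big\|_{L^\ell}\le C\big(\sqrt\ell\,\|u\|+\ell\|u\|_\infty\big)$$

for independent centered $\zeta_k$ with $\mathbb Ee^{|\zeta_k|}\le2$. As $|\psi(\sigma N_k)|\le4\sigma^2N_k^2$, Lemma 1(i) applied to $\Psi-\mathbb E\Psi(N)$ with $r=\ell$ gives

$$\mathbb E\Psi(N^*)\le-\sigma^2/2+C\sigma^3+C\sigma^2(\sqrt{\ell v}+\ell v). \tag{6}$$

Next, Minkowski's inequality gives $\|Z(N)\|_{L^{4\ell}}\le C(\sigma\sqrt{\ell v}+\ell\sigma^2)$. Since $|Z|\le3\sigma\sum u_k|N_k|$ and $\ell\sigma\le1$, Jensen's inequality gives $\mathbb Ee^{4\ell|Z(N)|}\le\mathbb Ee^{12|\xi|}$. By Lemma 1(i) and Hölder's inequality,

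$$\mathbb E\big[Z(N^*)^2e^{2|Z(N^*)|}\big]\le C(\ell\sigma^2v+\ell\sigma^3). \tag{7}$$

*Step 3: conclusion.* Inserting (4), (6) and (7) into (5),

$$\frac{\mathbb E\|X'\|_q^2}{\|x\|_q^2}\le1-\sigma^2+C\ell\sigma^3-\sigma\Big(\frac\alpha3-C\ell\sigma\Big)v+C\sigma^2\sqrt{\ell v}.$$

For $c_0$ small, $C\ell\sigma\le\alpha/6$. Maximizing over $\sqrt v$ then bounds the last two terms together by $C\ell\sigma^3/\alpha$. This determines $K_0$. Decreasing $c_0$ if necessary ensures $\rho\le1-\sigma^2/2$. □

### 3.3 Convergence of the $(1,\lambda)$-ES with $H_k(x)=|\partial_kf(x)|$

This choice of $H$ is kept until the end of Section 3. The two assumptions below are those of [2, Section 3.4], without the $C^2$ regularity.

**Assumption (H2).** *$f$ is $C^1$, $\inf f=0$, and $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac M2\|h\|^2$ for all $x,h$.*

**Assumption (H3).** *$\|\nabla f\|^2\ge2\mu f$ for some $0<\mu\le M$.*

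We write $\kappa=M/\mu$, and $s=M\sigma$ for the normalized step-size.

#### 3.3.1 Convergence and convergence speed

Define

$$W=\min_{1\le i\le\lambda}\frac1d\sum_{k=1}^d(1+sN_k^i)^2.$$

The function $(\mathbb EW-1)/s=\mathbb E\min_i\frac1d\sum_k\big(2N^i_k+s(N^i_k)^2\big)$ is continuous and strictly increasing in $s$. It is negative at $0$ and tends to $+\infty$. Let $s_c(d,\lambda)$ be its zero.

**Theorem 3.** *Assume (H2).*

*(i) If $s<s_c(d,\lambda)$, then $\sum_n\mathbb E\|\nabla f(X^n)\|^2<\infty$. In particular $\nabla f(X^n)\to0$ in $L^2$ and almost surely.*

*(ii) If (H3) holds and $s<s_c(d,\lambda)$, then $\mathbb Ef(X^n)\le\big(1+\frac{\mathbb EW-1}\kappa\big)^nf(X^0)$.*

*(iii) If (H3) holds and $\gamma:=\mathbb E\ln\big(1+\frac{W-1}\kappa\big)<0$, then $\limsup\frac1n\ln f(X^n)\le\gamma$ almost surely. The condition $\gamma<0$ holds on an interval of values of $s$ strictly longer than $(0,s_c(d,\lambda))$.*

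*(iv) Let $s^*=c_\lambda\sqrt d/(d+c_\lambda^2)$. Then $s_c(d,\lambda)\ge2s^*$, and $\mathbb EW\le1-c_\lambda^2/(d+c_\lambda^2)$ for $s=s^*$.*

*Proof.* Let $g=\nabla f(x)$. If $g=0$ the process stays at $x$. Otherwise put $w_k=g_k^2/\|g\|^2$. By (H2),

$$f(X')\le f(x)+\frac{\|g\|^2}{2M}(W_w-1),\qquad W_w=\min_i\sum_kw_k(1+sN^i_k)^2. \tag{8}$$

For $\phi$ concave and non-decreasing, $w\mapsto\mathbb E\phi(W_w)$ is concave and symmetric on the simplex. It is therefore largest at the barycenter, which means $\mathbb E\phi(W_w)\le\mathbb E\phi(W)$. Taking $\phi$ linear and summing (8) over the generations gives (i).

Under (H3), $r=\|g\|^2/(2Mf(x))$ lies in $[1/\kappa,1]$. The upper bound follows from (H2) with $h=-g/M$. For $0<t\le1$ we get

$$\mathbb Ef(X')^t\le\psi_t(r)f(x)^t,\qquad\psi_t(r)=\mathbb E(1-r+rW)^t.$$

The function $\psi_t$ is concave with $\psi_t(0)=1$. So if $\psi_t(1/\kappa)<1$, then $\psi_t(r)\le\psi_t(1/\kappa)$, and $\mathbb Ef(X^n)^t\le\psi_t(1/\kappa)^nf(X^0)^t$. The case $t=1$ is (ii).

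As $t\downarrow0$, $\frac1t\ln\psi_t(1/\kappa)$ decreases to $\gamma$, and Lemma 1(ii) gives the rate in (iii). For $s\le s_c$, the strict Jensen inequality gives $\psi_{1/2}(1/\kappa)<1$. By continuity this persists slightly beyond $s_c$, which completes (iii).

For (iv), bound $W$ by its term of index $i$ minimizing $d^{-1/2}\sum_kN^i_k$. This minimum has mean $-c_\lambda$, and variance at most $1$ by the Gaussian Poincaré inequality. The $d-1$ orthogonal components remain standard Gaussian. Hence $\mathbb EW\le1-2sc_\lambda/\sqrt d+s^2(1+c_\lambda^2/d)$, and (iv) follows. □

**Remark 3.** For $d=1$, (i) and (ii) give the conclusions of Theorems 5 and 6 of [2] with the same critical value and rate, and without assuming $f(X^n)$ bounded. Part (iii) improves the almost sure rate and range. For $d>1$, the minimum in (8) stands outside the sum. Obtaining the one-dimensional constants from it would require a different offspring for each coordinate, and this is where the sketch in [2] fails.

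#### 3.3.2 Optimality of the estimates

**Theorem 4.** *There are universal constants $c_1,K_1,K_2>0$ with the following property. Let $2\le\lambda\le e^{c_1d}$ and $0<\mu\le M$. There is a convex quadratic function satisfying (H2) and (H3) such that, for Lebesgue-almost every $X^0$:*

*(i) if $s>K_1\sqrt{\ln\lambda/d}$, then $\liminf\frac1n\ln f(X^n)>0$ almost surely;*

*(ii) for every $s>0$, $\ \liminf\frac1n\ln f(X^n)\ge-K_2\ln\lambda/(\kappa d)$ almost surely.*

Both bounds match Theorem 3 up to universal factors. The proof needs a quantitative form of the superharmonicity of $\|y\|^{-2}$.

**Lemma 5.** *Let $G$ be a centered Gaussian vector with covariance $\Sigma\le\tau\,\mathrm{Id}$, where $T=\operatorname{tr}\Sigma\ge4\tau>0$. For $z\ne0$,*

$$\mathbb E\|z+G\|^{-2}\le(\|z\|^2+T-4\tau)^{-1}.$$

*Proof.* For $u>0$, concavity of the logarithm gives $\det(\mathrm{Id}+2u\Sigma)\ge(1+2u\tau)^{T/\tau}$. Hence

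$$\mathbb Ee^{-u\|z+G\|^2}=\frac{e^{-u\langle z,(\mathrm{Id}+2u\Sigma)^{-1}z\rangle}}{\det(\mathrm{Id}+2u\Sigma)^{1/2}}\le(1+2u\tau)^{-T/(2\tau)}e^{-u\|z\|^2/(1+2u\tau)}.$$

Integrate over $u>0$ and substitute $v=u/(1+2u\tau)$. We get

$$\mathbb E\|z+G\|^{-2}\le\int_0^{1/(2\tau)}(1-2\tau v)^{T/(2\tau)-2}e^{-v\|z\|^2}dv\le\int_0^\infty e^{-v(\|z\|^2+T-4\tau)}dv.\qquad\square$$

*Proof of Theorem 4.* Let $b=2^{13}$. Let $B$ be the $13\times b$ matrix with columns $\omega/\sqrt b$, $\omega\in\{-1,1\}^{13}$, so that $BB^\top=\mathrm{Id}$. Put $J=\lfloor d/(2b)\rfloor$. For $c_1$ small, $d\ge2b$ and $J\ge d/(4b)\ge\ln\lambda$. Cut $x$ into $J$ blocks $x^1,\dots,x^J$ of size $b$ and one block $x^0$ of size $d'\ge d/2$. Define

$$z_j=Bx^j,\qquad z_0=\frac1{\sqrt{d'}}\sum_kx_k^0,\qquad f(x)=\frac M2\sum_{j=1}^J\|z_j\|^2+\frac\mu2z_0^2.$$

The non-zero eigenvalues of the Hessian are $M$ and $\mu$, so (H2) and (H3) hold. We take $X^0$ such that $z_0,\dots,z_J$ are all non-zero. This remains true almost surely.

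*(i)* A mutation adds to the $z_j$, $j\ge1$, independent centered Gaussian vectors with covariances

$$\Sigma_j=s^2b^{-2}\sum_\omega\langle\omega,z_j\rangle^2\omega\omega^\top .$$

We have $\operatorname{tr}\Sigma_j=13s^2\|z_j\|^2/b$. The Cauchy–Schwarz inequality and the bound $b^{-1}\sum_\omega\langle\omega,y\rangle^4\le3\|y\|^4$ give $\Sigma_j\le(3s^2\|z_j\|^2/b)\,\mathrm{Id}$. Let $\Pi(x)=\prod_{j\ge1}\|z_j\|^{-2}$. By Lemmas 5 and 1(i),

$$\mathbb E\,\Pi(X')\le\lambda(1+s^2/b)^{-J}\,\Pi(x).$$

Since $f\ge\frac M2\Pi^{-1/J}$, Lemma 1(ii) gives

$$\liminf\tfrac1n\ln f(X^n)\ge\ln(1+s^2/b)-\tfrac1J\ln\lambda.$$

As $\lambda^{1/J}-1\le2\ln\lambda/J\le8b\ln\lambda/d$, claim (i) holds with $K_1=\sqrt8\,b$.

*(ii)* By (i), we may assume $s\le K_1\sqrt{\ln\lambda/d}$. The $i$-th mutation multiplies $z_0$ by $1+a\xi_i$, where the $\xi_i$ are independent standard Gaussians and $a=s/(\kappa\sqrt{d'})$. For $c_1$ small,

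$$a\sqrt{\ln\lambda}\le\sqrt2K_1\ln\lambda/(\kappa d)\le1/4.$$

Whichever offspring is selected, $\ln|z_0|$ decreases by at most

$$D=2a\max_i|\xi_i|+\sum_i\mathbf 1_{|1+a\xi_i|\le1/2}\,\ln\frac1{|1+a\xi_i|}.$$

On $[-\frac12,\frac12]$ the density of $1+a\xi$ is at most $e^{-1/(8a^2)}/(a\sqrt{2\pi})$, and the integral of $\ln(1/|y|)$ there is $1+\ln2<\sqrt{2\pi}$. So the sum has mean at most

$$\lambda a^{-1}e^{-1/(8a^2)}\le a^{-1}e^{-1/(16a^2)}\le16a.$$

Thus $\mathbb ED\le Ca\sqrt{\ln\lambda}\le C\ln\lambda/(\kappa d)$. The variables $D$ of successive generations are i.i.d., and $f\ge\frac\mu2z_0^2$. The strong law of large numbers concludes. □

### 3.4 The case of weakly coupled variables

Theorems 1 and 4 show that the same algorithm has a dimension-independent rate on the sphere and none in general. We now locate the boundary between the two behaviors.

**Assumption (H4)$(q,\eta)$.** *$f=S+R$ with $S(x)=\sum_kf_k(x_k)$, where:*

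*(i) each $f_k$ has an $M$-Lipschitz derivative, $f_k(0)=f_k'(0)=0$, and $f_k'(t)/t\ge\mu>0$ for $t\ne0$;*

*(ii) $R$ is $C^1$, $R(0)=0$, and $\|\nabla R(x)\|_q\le\eta M\|x\|_q$ for all $x$.*

As before, $\kappa=M/\mu$ and $s=M\sigma$.

**Remark 4.** The $f_k$ need not be convex or even, and $\kappa$ is arbitrary. The coupling $R(x)=\varepsilon M\sum_kx_kx_{k+1}$ satisfies (ii) for $q\le1$ with $\eta=2^{1/q}|\varepsilon|$, whatever the dimension.

#### 3.4.1 Convergence

**Theorem 5.** *Fix $q\in(0,1)$, $\kappa$ and $\lambda$. There are $\bar s,c>0$ and, for each $s\in(0,\bar s]$, a number $\eta\in(0,1]$, such that in every dimension (H4)$(q,\eta)$ implies*

$$\mathbb E\|X^n\|_q^2\le\tfrac32(1-cs^2)^n\|X^0\|_q^2 .$$

*In particular $\mathbb E|f(X^n)|\le\frac32Md^{2/q-1}(1-cs^2)^n\|X^0\|^2$, and $\limsup\frac1n\ln\|X^n\|\le-cs^2/2$ almost surely.*

We may take $M=1$, so that $\sigma=s$. The change $f\mapsto t^{-2}f(t\,\cdot)$ preserves (H4) and only rescales the algorithm, so in one-step estimates we may take $\|x\|_q=1$. Note also that

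$$\|\nabla S(y)\|\le\|y\|,\qquad0\le S(y)\le\tfrac12\|y\|^2,\qquad|R(y)|\le\tfrac\eta2\|y\|_q^2\qquad(q\le2). \tag{9}$$

The next lemma reduces the problem to the separable case. Let $\tilde X'$ be the next parent when $S$ is minimized instead of $f$, from the same $x$ and with the same Gaussian vectors.

**Lemma 6.** *Fix $q\in(0,2]$, $r>0$, $s$, $\kappa$ and $\lambda$. Assume (H4)$(q,\eta)$ and $\|x\|_q=1$. As $\eta\to0$,*

$$\mathbb E\big|\,\|X'\|_q^r-\|\tilde X'\|_q^r\big|\to0\qquad\text{and}\qquad\mathbb E|S(X')-S(\tilde X')|\to0,$$

*uniformly in $d$, $f$ and $x$.*

*Proof.* Take any sequence of data $(d,f,x)$ with $\eta\to0$. The two families of offspring are

$$\tilde Y^i_k=x_k(1+a_kN_k^i),\quad a_k\in[s/\kappa,s],\qquad Y^i=\tilde Y^i+s\nabla R(x)\odot N^i.$$

By Minkowski's inequality, all moments of $\|\tilde Y^i\|_q^q$ are bounded and all moments of $\|Y^i-\tilde Y^i\|_q^q$ tend to $0$. It therefore suffices to prove convergence in probability.

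By (9) and the triangle inequality for $\|\cdot\|_q^{\min(q,1)}$, the quantities

$$\|Y^i\|_q-\|\tilde Y^i\|_q,\qquad f(Y^i)-S(\tilde Y^i),\qquad R(Y^i)$$

tend to $0$ in probability. Since $S(X')-S(\tilde X')=\min_if(Y^i)-\min_iS(\tilde Y^i)-R(X')$, the second claim follows. For the first, pass to a subsequence along which one of two cases occurs.

Suppose $\|x\|_\infty\to0$. Then $\operatorname{Var}\|\tilde Y^i\|_q^q\le C\sum_k|x_k|^{2q}\le C\|x\|_\infty^q\to0$. All offspring have asymptotically the same norm, so the selected index is irrelevant.

Suppose instead that $\|x\|_\infty=|x_k|$ stays bounded below. Then $\tilde Y^i_k$ has a uniformly bounded density. Since $|f_k'(t)|\ge|t|/\kappa$, the preimage under $f_k$ of an interval of length $\delta$ has measure at most $2\sqrt{2\kappa\delta}$. Conditioning on all the other variables gives

$$\mathbb P\big(|S(\tilde Y^i)-S(\tilde Y^j)|\le\delta\big)\le C\sqrt\delta\qquad(i\ne j).$$

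So the two algorithms select the same index with probability tending to $1$. □

*Proof of Theorem 5.* Let $V(x)=\|x\|_q^2+S(x)$, which lies between $\|x\|_q^2$ and $\frac32\|x\|_q^2$. Take $\|x\|_q=1$ and $s\le1$. Put $u_k=|x_k|^q$ and $b=\|x\|_\infty\le1$, so that $\|u\|^2\le b^q$. Constants depend only on $q$, $\kappa$ and $\lambda$.

Let $Z(N)=\sum_ku_k(|1+a_kN_k|^q-1)$, so that $\|\tilde X'\|_q^2=(1+Z(N^*))^{2/q}$. By Lemma 2 and (3), $\frac2q\,\mathbb EZ(N^*)\le-c's^2$ for small $s$, with $c'>0$. The variables $|1+a_kN_k|^q-1$ are independent, are bounded in absolute value by $s|N_k|$, and have means $O(s^2)$. Hence $\|Z(N)\|_{L^4}^2\le Cs^2(b^q+s^2)$, and all moments of $Z(N)$ are bounded. From

$$(1+Z)^{2/q}\le1+\tfrac2qZ+CZ^2(1+|Z|)^{2/q},$$

Lemma 1(i) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\|\tilde X'\|_q^2\le1-c's^2+Cs^2(b^q+s^2).$$

Let $g=\nabla S(x)$. Then $\|g\|_4^2\ge b^2/\kappa^2$ and $\|g\|^2\le b^{2-q}\le b^q$. Since $\nabla S$ is $1$-Lipschitz,

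$$\mathbb ES(\tilde X')-S(x)\le s\,\mathbb E\min_i\sum_kg_k^2N_k^i+\frac{s^2}2\sum_i\mathbb E\|g\odot N^i\|^2\le-\frac{c_\lambda sb^2}{\kappa^2}+\frac\lambda2s^2b^q.$$

Adding the two estimates,

$$\mathbb EV(\tilde X')-V(x)\le-c's^2+Cs^4+\big(Cs^2b^q-c_\lambda sb^2/\kappa^2\big).$$

If $Cb^q\le c'/4$, the bracket is at most $c's^2/4$. Otherwise $b$ exceeds a fixed constant, and the bracket is negative for small $s$. So for some $\bar s>0$, the right side is at most $-c's^2/2$ whenever $s\le\bar s$.

For such an $s$, Lemma 6 provides $\eta$ for which $\mathbb EV(X')\le V(x)-c's^2/4\le(1-c's^2/6)V(x)$. Iterating gives the first claim. The others follow from (2), (9) and Lemma 1(ii). □

#### 3.4.2 Convergence speed in large dimension

We now measure the coupling in the Euclidean norm and allow any step-size. For $\beta>0$, let $\mathcal E_d(\beta)$ be the set of functions satisfying (H4)$(2,d^{-\beta})$ with even $f_k$. It contains every quadratic form whose Hessian is within $Md^{-\beta}$, in operator norm, of a diagonal matrix with entries in $[\mu,M]$.

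**Theorem 6.** *Fix $\beta>0$, $s>0$, $\kappa$ and $\lambda$, and set*

$$p=\frac2{1+2\beta},\qquad\Gamma=\max_{s/\kappa\le a\le s}\ \frac1p\ln\mathbb E|1+a\xi|^p .$$

*For every $\varepsilon>0$ and all sufficiently large $d$:*

*(i) for every $f\in\mathcal E_d(\beta)$ and every $X^0$, $\ \limsup\frac1n\ln\|X^n\|\le\Gamma+\varepsilon$ almost surely;*

*(ii) for some strongly convex quadratic $f\in\mathcal E_d(\beta)$ and Lebesgue-almost every $X^0$, $\ \liminf\frac1n\ln\|X^n\|\ge\Gamma-\varepsilon$ almost surely.*

**Remark 5.** Lemma 3 gives the sign of $\Gamma$. If $\beta>1/2$, then $p<1$, and the limiting critical value of $s$ is exactly $s_p$, whatever $\lambda$ and $\kappa$. If $\beta\le1/2$, then $\Gamma>0$ for all $s$. In particular, for any fixed $\sigma$ and $\lambda$, the algorithm diverges in large dimension on a quadratic function with condition number $1+O(d^{-1/2})$.

*Proof of (i).* For $p<q\le2$, inequality (2) shows that $f$ satisfies (H4)$(q,d^{1/q-1/p})$, and $d^{1/q-1/p}\to0$. Lemma 6 with $r=q$ and the even case of Lemma 2 give

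$$\mathbb E\|X'\|_q^q\le\Big(\max_{s/\kappa\le a\le s}m_q(a)+o(1)\Big)\|x\|_q^q$$

as $d\to\infty$, uniformly in $f$ and $x$. Choose $q$ close to $p$, then $d$ large, and apply Lemma 1(ii). □

*Proof of (ii).* Take $M=1$, and let $a$ achieve the maximum defining $\Gamma$. Let $D$ be the largest power of $2$ with $2D\le d$, so that $D>d/4$. Let $U$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$ (a normalized Sylvester–Hadamard matrix). Denoting by $x^I,x^{II}$ the first two blocks of $D$ coordinates, set

$$f(x)=\frac a{2s}\|x\|^2+d^{-\beta}\langle x^I,Ux^{II}\rangle.$$

This function belongs to $\mathcal E_d(\beta)$ and is strongly convex for large $d$. Let $g\in\mathbb R^{2D}$ consist of the first two blocks of $\nabla f(x)$. We start with $g\ne0$, which then remains true almost surely. For a single offspring, before selection, $g$ becomes

$$g'_k=g_k(1+aN_k)+\zeta_k,\qquad\zeta^I=sd^{-\beta}U(g^{II}\odot N^{II}),\quad\zeta^{II}=sd^{-\beta}U^\top(g^I\odot N^I).$$

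Within a block, the $\zeta_k$ are centered Gaussians with a common standard deviation, and they depend only on the $N_j$ of the other block. Let $\delta$ be the larger of the two standard deviations. Then

$$\delta\ge sd^{-\beta}\|g\|/\sqrt{2D}\ge sd^{-1/p}\|g\|. \tag{10}$$

*Step 1: a Lyapunov function.* Choose $q\in(0,p)$ and $\rho$ with $\Gamma-\varepsilon/2<\ln\rho<\Lambda_q(a)$. Choose $\theta\in(q/p,1)$ and put $J=\lceil d^\theta\rceil$, so that $J\le D/2$ for large $d$. Let $T$ index the $J$ largest $|g_k|$. For a constant $L\ge1$ to be fixed, define

$$V_1=\Big(\frac1J\sum_{k\in T}|g_k|^q\Big)^{1/q},\qquad V_2=\text{the }\tfrac D2\text{-th largest }|g_k|,\qquad V=\max(V_1,L^2V_2).$$

Then $0<V_1\le V\le L^2V_1$. Primes denote the same quantities for $g'$. Below, $C$ depends neither on $g$ nor on $L$.

The weights $u_k=|g_k|^q/(JV_1^q)$, $k\in T$, sum to $1$. If $V_1'\le tV_1$, then the indices $k\in T$ with $|g'_k|\le2^{1/q}t|g_k|$ carry at least half of the weight. When $g_k\ne0$, the ratio $g'_k/g_k$ is Gaussian with standard deviation at least $a$. Markov's inequality thus gives $\mathbb P(V_1'\le tV_1)\le Ct$ for all $t>0$. Therefore the loss $\Delta=\ln^+(\rho V/V')$ satisfies

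$$\mathbb E\Delta^2\le C\ \text{ if }V=V_1,\qquad\mathbb E\Delta^2\le C(1+\ln^2L)\ \text{ always}. \tag{11}$$

*Step 2: a loss is unlikely.* We bound $\mathbb P(V'<\rho V)$ in three cases. Terms $o(1)$ refer to $d\to\infty$ with $L$ fixed, and are uniform in $g$.

*Case $V>V_1$.* Then $V=L^2V_2$, so one block has at least $D/4$ coordinates with $|g_k|\ge V/L^2$. Given the $N_j$ of the other block, the corresponding $g'_k$ are independent Gaussians with standard deviations at least $aV/L^2$. Whatever its mean, each has modulus at least $\rho V$ with probability at least $\mathbb P(|\xi|\ge\rho L^2/a)>0$. Since $J=o(D)$, Chebyshev's inequality shows that at least $J$ of them do so with probability $1-o(1)$. Hence $\mathbb P(V'<\rho V)=o(1)$.

*Case $V=V_1$ and $\delta\ge V/L$.* In one block, every $g'_k$ is Gaussian with standard deviation at least $V/L$, so $\mathbb P(|g'_k|<\rho V/L^2)\le\rho/L$. If $V'<\rho V$, then $V_2'<\rho V/L^2$, and more than $D/2$ of these $D$ events occur. Hence $\mathbb P(V'<\rho V)\le2\rho/L$.

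*Case $V=V_1$ and $\delta<V/L$.* By (10), $\max_ku_k\le s^{-q}d^{q/p}/J=o(1)$. Fix $\nu\in(0,1)$ with $(1-\nu)m_q(a)>\rho^q$. The elementary inequality $|y+z|^q\ge(1-\nu)|y|^q-C|z|^q$ gives

$$(V_1'/V)^q\ge(1-\nu)\sum_{k\in T}u_k|1+aN_k|^q-\frac CJ\sum_{k\in T}|\zeta_k/V|^q.$$

The first sum has mean $m_q(a)$ and variance $o(1)$. The subtracted term has mean at most $CL^{-q}$. Hence $\mathbb P(V'<\rho V)\le CL^{-q}+o(1)$.

*Step 3: conclusion.* We have $(\mathbb E\Delta)^2\le\mathbb E\Delta^2\cdot\mathbb P(V'<\rho V)$. By (11) and Step 2, taking first $L$ and then $d$ large ensures $\mathbb E\Delta\le\varepsilon/(2\lambda)$ for all $g\ne0$. By Lemma 1(i), the loss $\Delta_n$ of the offspring selected at generation $n$ has conditional mean at most $\varepsilon/2$ and bounded conditional second moment. The strong law for martingale differences gives $\limsup\frac1n\sum_{j<n}\Delta_j\le\varepsilon/2$ almost surely. Finally,

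$$\ln V(X^n)\ge\ln V(X^0)+n\ln\rho-\sum_{j<n}\Delta_j,\qquad V(X^n)\le2L^2\|X^n\|.\qquad\square$$

## 4 Discussion

The closest work is [2]. The descent inequality (8) and its use through supermartingales are taken from there. Theorem 3 only adds a concavity argument and fractional moments to it. The same proof covers the isotropic Gaussian rule $H_k=\|\nabla f\|/\sqrt d$, left open in [2], since $W_w$ is then replaced by a variable with the law of $W$. A loss of speed with the dimension is already present in Rudolph's bounds [13], and the order $1/(\kappa d)$ agrees with [12, 9]. The new fact is Theorem 4: over the whole class (H2)–(H3), coordinate-wise use of the gradient gains at most a constant factor over the isotropic guarantee.

Theorems 2, 5 and 6 are of a different kind. To our knowledge, they are the first valid dimension-independent rates for the algorithms (1). In large dimension the contraction comes from the multiplicative mutation itself, through $\mathbb E\ln|1+a\xi|<0$, and it acts on all coordinates at once. This is the classical stabilization by noise [11]. The difficulty is to show that selection and coupling do not destroy it. Selection remains necessary for convergence in $L^2$, since mutation alone multiplies $\mathbb E\|X^n\|^2$ by $1+\sigma^2$ on the sphere. There is no conflict with [10, 15], because the step-sizes are non-isotropic and use more than comparisons.

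Several ideas have precedents. The logarithmic point of view on the sphere is that of [5]. Fractional moments and localization are standard in the study of directed polymers [7]. Coupled random multipliers, without selection, have been studied by physical methods in [14, 3]. The comparison of two rankings through anti-concentration, used in Lemma 6, also appears in [8], in fixed dimension.

## 5 Conclusions and perspectives

With step-sizes $\sigma|x_k|$, a dimension-independent rate holds under an angle condition alone. With step-sizes $\sigma|\partial_kf|$, it holds for couplings of strength $d^{-\beta}$ with $\beta>1/2$ and fails in the worst case for $\beta\le1/2$. On the full class (H2)–(H3), the best speed has order $\ln\lambda/(\kappa d)$.

Some limitations remain. The first rule requires the minimizer, so Theorem 2 describes an ideal that a coordinate-wise adaptation could aim at, not a practical method. The constants in Theorems 2, 4 and 5 have not been optimized. In particular, the range of $\sigma$ in Theorem 2 need not contain that of [2] when $d=1$. The exact limit in Theorem 6 is proven only for even $f_k$. Finally, for $0<\beta<1/2$ the step-size must vanish as $d\to\infty$. We expect its critical order to be $d^{\beta-1/2}$, but have not proven this.

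## References

[1] A. Auger. Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science*, 334:35–69, 2005.

[2] A. Auger, C. Le Bris, and M. Schoenauer. Rigorous analysis of some simple adaptive ES. INRIA Research Report 4914, 2003. Announced in: Dimension-independent convergence rate for non-isotropic $(1,\lambda)$-ES, LNCS 2723, pages 512–524, 2003.

[3] M. Bernard, J.-P. Bouchaud, and P. Le Doussal. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189, 2025.

[4] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[5] A. Bienvenüe and O. François. Global convergence for evolution strategies in spherical problems: some simple proofs and difficulties. *Theoretical Computer Science*, 306:269–289, 2003.

[6] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

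[7] B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics*, 51:817–840, 1988.

[8] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[9] X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

[10] J. Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, Universität Dortmund, 2007.

[11] R. Khasminskii. *Stochastic Stability of Differential Equations*. Second edition, Springer, 2012.

[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467.

[13] G. Rudolph. Convergence rates of evolutionary algorithms for a class of convex objective functions. *Control and Cybernetics*, 26(3):375–390, 1997.

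[14] K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi, and A. Torcini. Extensive and sub-extensive chaos in globally-coupled dynamical systems. arXiv:1103.4536, 2011.

[15] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature IX*, LNCS 4193, pages 21–31, 2006.

[16] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
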